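# Three Minimax Regimes for Testing Context Sufficiency with One Comparison per Pair on Random Regular Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual preference models predict an item's score from its features, and they are often fitted to data in which no pair is compared twice. The test of Lee, Makur, Singh and Xu for contextual generalized Thurstone (CGT) models needs repeated comparisons. We study when repetition can be dropped if the alternative is a generalized Thurstone model whose scores the contexts do not explain. We assume a known, smooth, strictly log-concave link $F$, null scores bounded by $b$, and a random $d$-regular bipartite graph on $n$ items with fixed $d\ge3$. The answer depends on $\lambda=(d-1)\sqrt{F(2b)F(-2b)}$. For fixed $\lambda>1$, the critical threshold has order $n^{-1/4}$ for all contexts of fixed dimension. For fixed $\lambda<1$, there are one-dimensional contexts for which it does not tend to zero, even if all comparison probabilities stay bounded away from $0$ and $1$. A third rate appears near $\lambda=1$. When $d=3$, $b=o(1/\sqrt{\log n})$ and the alternative probabilities are unrestricted, the worst-case threshold over contexts has order $b+n^{-1/6}$.

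## 1 Introduction

A *generalized Thurstone* (GT) model assigns scores $w_1,\dots,w_n$ to items and lets $j$ beat $i$ with probability $F(w_j-w_i)$. The logistic link gives the Bradley-Terry-Luce (BTL) model. A contextual model also requires the scores to be a linear function of known features, which allows learning on very sparse comparison graphs.

Lee, Makur, Singh and Xu [1] developed a minimax test of this requirement. With $m$ compared pairs, $k$ comparisons per pair and a fixed number of features, it detects a root mean square discrepancy of order $m^{-1/4}k^{-1/2}$. Their statistic needs $k\ge2$, whereas preference datasets commonly have $k=1$. Against unrestricted alternatives, nothing can be done at $k=1$, because every null distribution is a mixture of deterministic outcomes.

The experiments in [1] single out a narrower alternative, called *context mismatch*: the items have scores, but the features fail to explain them. Score differences sum to zero around cycles, so cycles might substitute for repeated comparisons. In this work, **we locate the degree at which this substitution becomes possible on random regular bipartite graphs**, in the worst case over contexts. It is the degree at which chains of wins percolate under the least favorable null model.

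**1.1 Contributions.** Section 2 states the problem and the assumptions. Section 3 treats $\lambda>1$. Proposition 1 gives a statistic on a single cycle whose mean is positive under every GT model that differs from the null on that cycle. Theorem 2 uses it to show that the critical threshold has order $n^{-1/4}$ in fixed dimension. Thus one comparison per pair attains the order that [1] obtains with a constant number of repetitions.

Section 4 treats $\lambda\le1$. For fixed $\lambda<1$, Theorem 3 gives contexts for which no test can detect a small constant discrepancy. The alternatives satisfy a dynamic range condition of the kind assumed in [1]. Without that condition, Proposition 4 gives a lower bound that remains valid up to $\lambda=1$, and Theorem 5 matches it on cubic graphs with weak contexts.

**1.2 Related literature.** Minimax tests of score-based choice models appear in [2]–[4], and lack-of-fit tests for cardinal comparisons appear in [5]. Those works seek violations of the score structure, which all of our alternatives possess. The closest hypothesis to ours is that of Fan, Hou and Yu [6], who test whether covariates explain BTL scores on graphs of diverging degree. Tests of fair outcomes against a ranking are studied for tournaments in [7] and for general graphs in [8]. The power guarantee in [8] assumes $m/n\to\infty$. Gaps between one and two replicates are known in two-sample testing [9] and binary regression [10]. We know of no earlier critical degree or critical rate for context mismatch.

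Several tools have precedents. Directed cycles of wins underlie the Kendall-Babington Smith statistic [11] and Ford's existence condition for the BTL estimator [12]. Cycle counts detect planted partitions in [13]. The scale $n^{1/3}$ is that of critical random digraphs [14], and our exploration argument follows the martingale approach of [15]. Splitting one coordinate at a time is the idea behind bi-martingales [16]. We also use decoupling by random selection [17].

**1.3 Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $t_\pm=\max\{\pm t,0\}$. Positive constants $c,C$ may change between lines and depend only on the quantities declared fixed. Asymptotic statements concern sufficiently large even $n$.

## 2 Problem formulation

Let $\mathcal G=([n],\mathcal E)$ have $m$ edges. Each edge is compared once, independently of the others. An *arc* $e=(i,j)$ is an oriented edge. Set $Z_e=1$ if $j$ beats $i$, in which case we call $e$ *open*, and set $Z_e=0$ otherwise. Under scores $w$, the arc is open with probability $p_e=F(w_j-w_i)$.

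Our graphs are bipartite. The vector $P(w)\in[0,1]^{\mathcal E}$ lists the probabilities that the left endpoints win, and $Z$ lists the corresponding outcomes. Given contexts $\boldsymbol x_i\in\mathbb R^D$, let $Q(\theta)$ be the vector for the scores $\theta^{\mathsf T}\boldsymbol x_i$. The basis models of [1] are included by taking the basis values as contexts. For $a\in[0,1/2)$, the hypotheses are

- $H_0$: $P\in\mathcal P_0=\{Q(\theta):\|\theta\|\le b\}$.
- $H_1$: $P\in\mathcal P_1(\epsilon,a)=\{P(w)\in[a,1-a]^{\mathcal E}: w\in\mathbb R^n,\ \min_{Q\in\mathcal P_0}\|P(w)-Q\|\ge\epsilon\sqrt m\}$.

Following [1], the minimax risk $\mathcal R(\mathcal G,\epsilon,a)$ is the least sum of worst-case Type I and Type II errors on the given graph. The critical threshold is
$$\epsilon_c(a)=\inf\{\epsilon>0:\mathcal R(\mathcal G,\epsilon,a)\le1/2\}.$$
Taking $a>0$ imposes a dynamic range on the alternative, and $a=0$ imposes none.

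**2.1 Common assumptions.**

**Assumption 1** (Link). *$F$ is a known distribution function with $0<F<1$ and $F(-t)=1-F(t)$. The function $\log F$ has a continuous, strictly negative second derivative on $\mathbb R$.*

**Assumption 2** (Contexts). *$\|\boldsymbol x_i\|\le1$ for all $i$, and $b>0$.*

**Assumption 3** (Graph). *$\mathcal G$ is a uniformly random simple $d$-regular bipartite graph with $n/2$ vertices on each side, where $d\ge3$ is fixed.*

Assumption 1 covers the logistic and Gaussian links. It implies that $h=F'/F$ is positive and decreasing, and that $F'\le h(0)$. Define
$$\sigma=\sqrt{F(2b)F(-2b)},\qquad \lambda=(d-1)\sigma.$$

## 3 Above the critical degree

**3.1 Preliminaries.** Fix null scores $w^0\in[-b,b]^n$. For an arc $e=(i,j)$ and a set $A$ of arcs, put
$$\eta_e=w^0_j-w^0_i,\qquad q_e=F(\eta_e),\qquad c_e=\frac{h(-2b)}{h(\eta_e)}-1\ge0,\qquad R_A=\prod_{e\in A}\frac{Z_e}{q_e}.$$
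A *directed cycle* is a simple cycle of $\mathcal G$ with a direction of travel. It need not be open. For a directed cycle $\gamma$, define
$$T_\gamma=1-R_\gamma+\sum_{e\in\gamma}c_eR_{\gamma\setminus e}(1-R_e).\tag{1}$$

**3.2 Testing results.**

**Proposition 1** (Cycle inequality). *Fix $F$ satisfying Assumption 1 and $b>0$. On any graph, $\mathbb ET_\gamma=0$ under $w^0$. Under every $w\in\mathbb R^n$,*
$$\mathbb ET_\gamma\ge1-\exp\Big(-c\sum_{e\in\gamma}(p_e-q_e)^2\Big).$$

The proof is in Appendix B. Let $\Gamma_\ell$ be the set of directed cycles of length $\ell$, and let $\omega_\ell=\frac\ell2(d-1)^{-\ell}$. For $\ell$ of order $\log n$, we reject $w^0$ if either of the following is large:
$$T=\omega_\ell\sum_{\gamma\in\Gamma_\ell}T_\gamma,\qquad M=\max_e\ \omega_\ell\sum_{\gamma\in\Gamma_\ell:\,e\in\gamma}R_{\gamma\setminus e}.\tag{2}$$
The statistic $M$ handles alternatives under which $T$ has heavy tails.

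**Theorem 2** (Critical threshold for $\lambda>1$). *Under Assumptions 1–3, fix $F,b,d$ with $\lambda>1$, and fix $D$, $a\in[0,1/2)$ and $\delta>0$. With probability at least $1-\delta$ over $\mathcal G$, for all contexts simultaneously,*
$$c\,n^{-1/4}\le\epsilon_c(a)\le C\,n^{-1/4}.$$

The proof is in Appendix C. The contexts may depend on the graph, and no eigenvalue condition on them is needed.

## 4 At and below the critical degree

**4.1 Preliminaries.** The *side contexts* are $\boldsymbol x_i=1$ on the left and $\boldsymbol x_i=-1$ on the right, with $D=1$. They describe comparisons between the outputs of two systems when the only feature is which system produced an output. Every null vector is then constant. At $\theta=b$, the arcs of a path are open with probabilities alternating between $F(2b)$ and $F(-2b)$, so $\lambda$ is the growth rate of open paths.

**4.2 Main results.**

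**Theorem 3** (Impossibility for $\lambda<1$). *Under Assumptions 1–3, fix $F,b,d$ with $\lambda<1$, and use the side contexts. There is a constant $a>0$ such that, for every $\delta>0$, some constant $\epsilon>0$ satisfies*
$$\mathcal R(\mathcal G,\epsilon,a)\ge1-\delta$$
*with probability at least $1-\delta$ over $\mathcal G$.*

The proof is in Appendix D. The alternative scores have bounded differences along edges, although the scores themselves need not be bounded. With a constant number of repetitions, [1, Theorem 2] detects such alternatives at separation of order $n^{-1/4}$.

Theorems 2 and 3 identify $1+1/\sigma$ as the critical degree for worst-case contexts. For BTL, it equals $1+2\cosh b$. If the largest null win probability $F(2b)$ is $0.8$, $0.95$ or $0.99$, the least sufficient degree is $4$, $6$ or $12$, respectively.

**Proposition 4** (Lower bound up to criticality). *Under Assumptions 1–3, fix $F,d,b_0$ and $\delta>0$. Let $b\le b_0$, possibly depending on $n$, satisfy $\lambda\le1$. For the side contexts, with probability at least $1-\delta$,*
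$$\epsilon_c(0)^2\ge c\,(1-\lambda+n^{-1/3}).$$

The proof is in Appendix E. In particular, Theorem 2 does not extend to $\lambda=1$. On cubic graphs, $1-\lambda$ has order $b^2$ for small $b$, and we can match this bound.

**Theorem 5** (Critical threshold on cubic graphs). *Under Assumptions 1–3, fix $F$ and $\delta>0$. Let $d=3$ and $b^2\log n\to0$. With probability at least $1-\delta$,*
$$\epsilon_c(0)\le C\,(b+n^{-1/6})$$
*for all contexts of every dimension, and $\epsilon_c(0)\ge c\,(b+n^{-1/6})$ for the side contexts.*

The proof is in Appendix F. The test accepts exactly when there is an open cycle with length in a suitable interval of order $1/(b^2+n^{-1/3})$.

We do not prove a matching upper bound at $\lambda=1$ for $d\ge4$. We also leave open the rate in Theorem 5 when $a>0$ is fixed.

## References

[1] D. Lee, A. Makur, J. Singh, and B. Xu, "Testing and estimation of contextual generalized Thurstone models," *NeurIPS*, 2026.

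[2] A. Makur and J. Singh, "Minimax hypothesis testing for the Bradley–Terry–Luce model," *IEEE Trans. Inf. Theory*, 2025.

[3] A. Makur and J. Singh, "Hypothesis testing for generalized Thurstone models," *ICML*, 2025.

[4] A. Seshadri and J. Ugander, "Fundamental limits of testing the independence of irrelevant alternatives in discrete choice," *ACM EC*, 2019.

[5] R. Singh and O. Davidov, "Testing for lack of fit in paired comparison data," arXiv:2604.00426, 2026.

[6] J. Fan, J. Hou, and M. Yu, "Covariate assisted entity ranking with sparse intrinsic scores," arXiv:2407.08814, 2024.

[7] D. Kunisky, D. A. Spielman, and X. Yu, "Inference of rankings planted in random tournaments," arXiv:2407.16597, 2024.

[8] H. Luo and Y. Liu, "Likelihood-free significant rankability test through Hodge projection," arXiv:2611.35353, 2026.

[9] C. Rastogi, S. Balakrishnan, N. B. Shah, and A. Singh, "Two-sample testing on ranked preference data and the role of modeling assumptions," *JMLR*, 2022.

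[10] R. Mukherjee, N. S. Pillai, and X. Lin, "Hypothesis testing for high-dimensional sparse binary regression," *Ann. Statist.*, 2015.

[11] M. G. Kendall and B. Babington Smith, "On the method of paired comparisons," *Biometrika*, 1940.

[12] L. R. Ford, "Solution of a ranking problem from binary comparisons," *Amer. Math. Monthly*, 1957.

[13] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Related Fields*, 2015.

[14] T. Łuczak and T. G. Seierstad, "The critical behavior of random digraphs," *Random Structures Algorithms*, 2009.

[15] A. Nachmias and Y. Peres, "Critical percolation on random regular graphs," *Random Structures Algorithms*, 2010.

[16] R. J. Aumann and S. Hart, "Bi-convexity and bi-martingales," *Israel J. Math.*, 1986.

[17] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.

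[18] G. Brito, I. Dumitriu, and K. D. Harris, "Spectral gap in random bipartite biregular graphs and applications," arXiv:1804.07808.

## A Technical Lemmata

The *configuration model* gives each vertex $d$ half-edges and pairs the left and right half-edges uniformly. The result is simple with probability bounded away from zero, and it is then uniform. Exceptional probabilities therefore transfer to $\mathcal G$ at the cost of a constant factor. By [18], with probability $1-o(1)$:

- **(G1)** The second largest adjacency eigenvalue $\lambda_2$ of $\mathcal G$ is at most $2\sqrt{d-1}+o(1)$.
- **(G2)** Every ball of radius $\frac1{10}\log_dn$ contains at most one cycle.

Put $\kappa=\sqrt{F(2b)/F(-2b)}$.

**Lemma 6** (Open paths). *For scores in $[-b,b]$, a directed path with $j$ arcs has $\prod q_e\ge\sigma^j/\kappa$. A directed cycle with $j$ arcs has $\prod q_e\ge\sigma^j$.*

*Proof.* By concavity, $\log F(t)\ge\log\sigma+\frac t{2b}\log\kappa$ on $[-2b,2b]$. The score differences sum to at least $-2b$ along a path, and to zero along a cycle. □

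**Lemma 7** (Cycles cover the edges). *Assume (G1). For every even $\ell\ge C\log n$ and every $y\in[0,1]^{\mathcal E}$ with average $\bar y$,*
$$\omega_\ell\sum_{\gamma\in\Gamma_\ell}\exp\Big(-\sum_{e\in\gamma}y_e\Big)\le(1+1/n)\exp(-c\ell\bar y).$$

*Proof.* On $\mathbb R^{\mathcal E}$, let $\Pi_L$ and $\Pi_R$ average over edges with the same left or right endpoint, respectively. Two steps of the nonbacktracking walk have the doubly stochastic matrix
$$W=(d\Pi_R-I)(d\Pi_L-I)/(d-1)^2.$$
For either projection,
$$\frac{d\Pi-I}{d-1}=\frac{d-2}{d-1}\Pi+\frac1{d-1}(2\Pi-I)$$
is a convex combination of contractions. Also, $\Pi_R\Pi_L$ has norm $\lambda_2/d$ on $\mathbf1^\perp$. Hence $W$ has norm at most a constant $\rho<1$ there. All entries of $W^t$ are therefore at most $(1+1/n)/m$ for $t\ge C\log n$.

Let $\Lambda=\operatorname{diag}(\exp(-y_e))$ and $r=\lfloor\ell/4\rfloor$. Each cycle has $\ell/2$ left-to-right starting arcs. Thus the left side of the lemma is at most
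$$\operatorname{tr}(\Lambda W)^{\ell/2}\le\operatorname{tr}\big((\Lambda W)^rW^{\ell/2-r}\big)\le(1+1/n)\|\Lambda W\|^r.$$
Set $c_0=(1-\rho^2)/2$, and write a unit vector as $f=t\mathbf1/\sqrt m+g$ with $g\perp\mathbf1$. We have $\exp(-2y_e)\le1-c_0y_e$ and $(Wf)_e^2\ge t^2/(2m)-(Wg)_e^2$. Consequently
$$\|\Lambda Wf\|^2\le1-2c_0\|g\|^2-c_0\big(t^2\bar y/2-\|g\|^2\big)\le1-c_0\bar y/2.\qquad\square$$

Suppose a cycle $\gamma$ shares $j$ undirected edges with an edge set $H$, and these form $s$ maximal paths. Take $s=0$ if all edges of $\gamma$ lie in $H$. Define $\operatorname{ov}_\tau(\gamma,H)=\kappa^s\tau^j$ if $j\ge1$, and $\operatorname{ov}_\tau(\gamma,H)=0$ otherwise.

**Lemma 8** (Cycle counts). *In the configuration model, let $4\le\ell,\ell'\le L=o(\sqrt n)$, with $\ell,\ell'$ even. Then $\mathbb E\,\omega_\ell|\Gamma_\ell|=1+O(L^2/n)$. Given that a set $H$ of at most $2L$ edges is present, the expected $\omega_\ell$-weighted number of cycles in $\Gamma_\ell$ is:*

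*(a) at most $1+O(L^2/n)$ for those sharing no edge with $H$;*

*(b) at most $(CL/n)^s(d-1)^{-j}$ for those whose common edges with $H$ are a specified union of $s\ge1$ vertex-disjoint paths with $j$ edges.*

*Moreover, summing over $\gamma\in\Gamma_\ell$ and $\gamma'\in\Gamma_{\ell'}$ with different edge sets,*
$$\mathbb E\,\omega_\ell\omega_{\ell'}\sum\operatorname{ov}_\tau(\gamma',\gamma)\le2\sum_{s\ge1}\Bigg(\frac{C\kappa L^2}n\sum_{1\le j\le L}\Big(\frac\tau{d-1}\Big)^j\Bigg)^s.\tag{3}$$

*Proof.* In falling factorial notation, $\mathbb E|\Gamma_\ell|=\frac2\ell(n/2)_{\ell/2}^2(d(d-1))^\ell/(m)_\ell$, which gives the first claim. Given $H$, any $t\le L$ further pairs are present with probability at most $(m-3L)^{-t}=m^{-t}(1+O(L^2/n))$. This gives (a).

For (b), the paths have $2^s(s-1)!$ orientations and cyclic orders. There are at most $\ell^{s-1}/(s-1)!$ choices of gap lengths and $d^{2s}$ choices of half-edges at the path ends. Each of the $\ell-j-s$ interior gap vertices, with its two half-edges, has at most $m(d-1)$ choices. Multiplying by $\omega_\ell$ and the probability bound $2m^{-(\ell-j)}$ proves (b).

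For (3), take $H=\gamma$ and specify each common path by its starting position and length. □

**Lemma 9** (Splitting the null). *Fix a graph and start from $Q\in\mathcal P_0$. In each of a bounded number of steps, choose a coordinate using the past, and replace it by a random number in $[0,1]$ whose conditional mean is the old value. If the final vector lies in the closure of $\mathcal P_1(\epsilon,a)$ with probability at least $1-\delta$, then $\mathcal R(\mathcal G,\epsilon,a)\ge1-\delta$.*

*Proof.* The acceptance probability $f(P)$ of any test is continuous and affine in each coordinate. It is therefore a martingale along the procedure. Hence $f(Q)\le\delta+\sup_{\mathcal P_1}f$. □

By Markov's inequality, it suffices in applications to make the failure probability arbitrarily small on average over the configuration model.

## B Proof of Proposition 1

For $e=(i,j)$, define
$$u_e=w_j-w_i-\eta_e,\qquad t_e=\log(q_e/p_e),\qquad z_e=q_e/p_e-1,\qquad J_e=t_e+h(\eta_e)u_e.$$
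Also put $r_A=\mathbb ER_A=\prod_{e\in A}p_e/q_e$ for $A\subseteq\gamma$, and $J_\gamma=\sum_{e\in\gamma}J_e$.

The quantity $J_e$ is the gap at $\eta_e+u_e$ between the convex function $-\log F$ and its tangent at $\eta_e$. The curvature is bounded below on $[-2b-1,2b+1]$, and $F$ is Lipschitz. Thus
$$J_e\ge c\min\{u_e^2,|u_e|\}\ge c'(p_e-q_e)^2.\tag{4}$$
The product $(1+c_e)h(\eta_e)$ does not depend on $e$, and $\sum_{e\in\gamma}u_e=0$. Hence $\sum(1+c_e)t_e=\sum(1+c_e)J_e$. Since $z_e\ge t_e$ and $\sum t_e=-\log r_\gamma$,
$$\sum_{e\in\gamma}c_ez_e\ge\sum_{e\in\gamma}c_et_e=\log r_\gamma+\sum_{e\in\gamma}(1+c_e)J_e\ge\log r_\gamma+J_\gamma.\tag{5}$$
By independence and the identity $\max_{r>0}r(t-\log r)=\exp(t-1)$,
$$\mathbb ET_\gamma=1-r_\gamma\Big(1-\sum_{e\in\gamma}c_ez_e\Big)\ge1-r_\gamma(1-J_\gamma-\log r_\gamma)\ge1-\exp(-J_\gamma).\tag{6}$$
Now apply (4). Under $w^0$, we have $r_\gamma=1$ and $z_e=0$, so the mean is zero. □

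## C Proof of Theorem 2

Fix $\tau\in(1/\sigma,d-1)$. Take $\ell=2\lceil C_0\log n\rceil$, with $C_0$ large enough that Lemma 7 applies and $\omega_\ell\tau^\ell\le1/n$. Write $\omega=\omega_\ell$. All cycles below belong to $\Gamma_\ell$.

**Step 1: The graph.** With probability at least $1-\delta$, (G1) and (G2) hold along with
$$\omega|\Gamma_\ell|\ge1-\frac{C\ell}{\sqrt n},\qquad \omega^2\sum_{\gamma,\gamma'}\operatorname{ov}_\tau(\gamma',\gamma)\le\frac{C\ell^2}n,\tag{7}$$
$$\omega^3\sum_{\gamma,\gamma',\gamma''}\operatorname{ov}_\tau(\gamma',\gamma)\operatorname{ov}_\tau(\gamma'',\gamma\cup\gamma')\le n^{-1.9}.\tag{8}$$
Indeed, the second quantity in (7) has mean $O(\ell^2/n)$ by (3), since pairs with the same edge set contribute $O(\omega\tau^\ell)$. Together with Lemma 8(a), this gives $\operatorname{var}(\omega|\Gamma_\ell|)=O(\ell^2/n)$. The inequalities of Markov and Chebyshev yield (7).

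For (8), we need only consider $H=\gamma\cup\gamma'$ satisfying (G2). In such an $H$, two vertices are joined by at most two paths of length at most $\frac1{10}\log_dn$. A path or cycle of length at most $\ell$ splits into $O(1)$ such pieces, so $H$ contains only $\ell^{O(1)}$ of them. Lemma 8(b) bounds the conditional mean of $\omega\sum_{\gamma''}\operatorname{ov}_\tau(\gamma'',H)$ by
$$\sum_{s\ge1}(\ell^{O(1)}/n)^s+\ell^{O(1)}\omega\tau^\ell\le\ell^{O(1)}/n.$$
Thus the restricted sum in (8) has mean at most $\ell^{O(1)}/n^2$, and Markov's inequality applies. Fix a graph with these properties. None of them involves the contexts.

**Step 2: A variance bound.** Fix $\alpha>0$ and null scores $w^0$ with vector $Q$. Steps 2–4 test $Q$ against every GT vector $P$ with $\|P-Q\|\ge\epsilon\sqrt m$, with both errors at most $\alpha$.

Choose $K\ge1$ with $2\exp(1-K)\le\alpha/4$. Call $\gamma$ *good* if $J_\gamma\le K$ and $\log r_\gamma\le2$, and *bad* otherwise.

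For a good cycle, (4) gives $\sum u_e^2\le C$, and so $\sum t_e^2\le C$. Since $z_e=t_e+O(t_e^2)$, the equality in (5) gives $\sum c_ez_e=\log r_\gamma+O(1)$. If $A\subseteq\gamma$ has $j\ge1$ arcs, then $\sum_{e\in A}(|t_e|+|z_e|)\le C\sqrt j$, and
$$\mathbb E[T_\gamma-1\mid Z_A]=r_{\gamma\setminus A}\Big[R_A\Big(\sum_{e\in\gamma\setminus A}c_ez_e-1\Big)+\sum_{e\in A}c_eR_{A\setminus e}(1-R_e)\Big].$$
We have $r_{\gamma\setminus A}\le r_\gamma\exp(C\sqrt j)$ and $r_\gamma(1+|\log r_\gamma|)\le C$. For $A'\subseteq A$, we also have $\mathbb ER_{A'}^2\le\exp(C\sqrt j)\prod_{e\in A}q_e^{-1}$. By Lemma 6, the displayed variable has second moment at most
$$Cj^2\exp(C\sqrt j)\,\kappa^s\sigma^{-j}\le C\operatorname{ov}_\tau(\gamma,A).$$
Two cycle statistics are conditionally independent given their common edges. Cauchy-Schwarz and (7) therefore give
$$\operatorname{var}\Big(\omega\sum_{\gamma\text{ good}}T_\gamma\Big)\le C\ell^2/n.\tag{9}$$

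**Step 3: Type I error.** Accept $Q$ when $T\le C_1\ell/\sqrt n$ and $M\le n^{-3/5}$. Under $Q$, every cycle is good and $\mathbb ET=0$. By (9), the first condition fails with probability at most $\alpha/2$ for large $C_1$.

For three cycles through an arc $e$, Lemma 6 gives
$$\mathbb E_Q[R_{\gamma\setminus e}R_{\gamma'\setminus e}R_{\gamma''\setminus e}]\le\operatorname{ov}_\tau(\gamma',\gamma)\operatorname{ov}_\tau(\gamma'',\gamma\cup\gamma').$$
A triple has at most $\ell$ common arcs. Thus (8) gives $\mathbb E_QM^3\le\ell n^{-1.9}$, and the second condition fails with probability $o(1)$.

**Step 4: Type II error.** Let $\mathcal B$ be the set of bad cycles, and put
$$v_e=\min\{c_ez_e,\ 2+\ell\max_fc_f\}-\frac1\ell,\qquad Y_e=c_e-(c_e+v_e)R_e,\qquad g_\gamma=1-\sum_{e\in\gamma}v_e.$$
Substitution in (1) gives
$$\omega\sum_{\gamma\in\mathcal B}T_\gamma=\omega|\mathcal B|-\omega\sum_{\gamma\in\mathcal B}g_\gamma R_\gamma+U,\qquad U=\omega\sum_{\gamma\in\mathcal B}\sum_{e\in\gamma}R_{\gamma\setminus e}Y_e.\tag{10}$$
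If the truncation in $v_e$ is active for some $e\in\gamma$, then $g_\gamma\le0$, because all $z_f\ge-1$. Otherwise (5) gives $g_\gamma\le2-J_\gamma-\log r_\gamma$. In both cases, a bad cycle satisfies $r_\gamma(g_\gamma)_+\le\exp(1-K)$. By Markov's inequality, $\sum_{\mathcal B}g_\gamma R_\gamma\le|\mathcal B|/2$ with probability at least $1-\alpha/4$.

We next bound the negative part of $U$. Note that
$$\mathbb EY_e=r_e(c_ez_e-v_e)\ge r_e/\ell,\qquad \operatorname{var}Y_e\le C\ell^2r_e\le C\ell^3\,\mathbb EY_e.$$
Select each edge independently with probability $1/\ell$. Let $U'$ retain the terms of $U$ for which $e$ is the only selected edge of $\gamma$. Each term is retained with the same probability, which is at least $1/(3\ell)$. By Jensen's inequality, $U_-\le3\ell\,\mathbb E[U'_-\mid Z]$.

Condition on the selection and on the unselected outcomes. Then $U'=\sum_eM'_eY_e$, summed over selected arcs, with fixed coefficients $0\le M'_e\le M$. Terms on different edges are independent. The conditional mean $\nu$ is nonnegative. If $\max M'_e\le n^{-3/5}$, the conditional variance is at most $C\ell^3n^{-3/5}\nu$. When $\nu=0$, we have $U'=0$, and otherwise $U'_-\le(U'-\nu)^2/(4\nu)$. It follows that
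$$\mathbb E\big[U_-\mathbf1\{M\le n^{-3/5}\}\big]\le C\ell^4n^{-3/5}=o(n^{-1/2}).$$

Combine this with (6), (9) and (10). With probability at least $1-\alpha$, either $M>n^{-3/5}$ or
$$T\ge\frac\omega2\sum_\gamma\big(1-\exp(-J_\gamma)\big)-\frac{C\ell}{\sqrt n}\ge c\min\{1,\ell\epsilon^2\}-\frac{C\ell}{\sqrt n}.$$
The last inequality uses (4), (7) and Lemma 7. In either case the test rejects, provided $\epsilon^2\ge C_2/\sqrt n$ for a large constant $C_2$.

**Step 5: The composite null.** Let $\Pi$ project onto the subspace of $\mathbb R^{\mathcal E}$ formed by contextual score differences. Its rank is at most $D$. If $v$ is the vector of score differences for $\theta-\theta'$, the bounds on $F'$ over $[-2b,2b]$ give $\langle Q(\theta)-Q(\theta'),v\rangle\ge c\|v\|^2$ and $\|Q(\theta)-Q(\theta')\|\le C\|v\|$. Hence
$$\|\Pi(Q-Q')\|\ge c\|Q-Q'\|\qquad(Q,Q'\in\mathcal P_0).\tag{11}$$
Under any $P$, we have $\|\Pi(Z-P)\|\le\sqrt{5D}$ with probability at least $0.95$.

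Take a maximal $c_1$-separated subset $\mathcal N$ of $\mathcal P_0$. For a small constant $c_1$, Pinsker's inequality puts every null law within total variation $0.05$ of the law of a point of $\mathcal N$. Accept $H_0$ if some $Q\in\mathcal N$ satisfies $\|\Pi(Z-Q)\|\le\sqrt{5D}$ and is accepted by the test of Step 3.

The Type I error is at most $0.1+\alpha$. Under an alternative $P$, with probability at least $0.95$, all candidates lie in the deterministic set
$$\{Q\in\mathcal N:\|\Pi(P-Q)\|\le2\sqrt{5D}\}.$$
By (11) and a volume bound, this set has at most $N$ points, where the constant $N\ge1$ does not depend on $\alpha$. Taking $\alpha=0.05/N$ makes the total risk at most $1/4$. This proves the upper bound.

**Step 6: The lower bound.** Give each right vertex score zero and each left vertex an independent uniform score $\pm\eta$, where $t=2F(\eta)-1=c_2n^{-1/4}$. Then $P=Q(0)+t\xi/2$, where $\xi_e$ is the sign at the left endpoint. The chi-squared divergence of this mixture from the law of $Q(0)$ satisfies
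$$1+\chi^2=\Big(\frac{(1+t^2)^d+(1-t^2)^d}2\Big)^{n/2}\le\exp(nd^2t^4/4).$$
For small $c_2$, the total variation distance is at most $0.1$.

Since $\mathbb E\|\Pi\xi\|^2\le dD$, we have $\|\Pi\xi\|\le C$ with probability at least $0.9$. On this event, (11) shows that every $Q\in\mathcal P_0$, with $r=\|Q-Q(0)\|$, satisfies
$$\|P-Q\|\ge\max\{t\sqrt m/2-r,\ cr-Ct\}\ge c't\sqrt m.$$
Also $P\in[a,1-a]^{\mathcal E}$ for large $n$. The risk at separation $c't$ is therefore at least $0.8$. □

## D Proof of Theorem 3

Let $w^0$ be the scores at $\theta=b$. Put $\eta_v=2b$ on the left and $\eta_v=-2b$ on the right. Under $w^0+u$, a vertex $v$ beats its neighbor $v'$ with probability $F(\eta_v+u_v-u_{v'})$. We construct random offsets $u$ by a procedure covered by Lemma 9.

Choose $A$ large, then $\beta>0$ small, and then $B\ge A$ large, so that
$$\lambda':=\frac{\lambda\exp(10\beta A)}{F(A-2b)}+\frac{(d-1)\exp(-\beta B)}{\sqrt{F(-2b)}}<1.$$
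Choose $\Omega$ with $\Omega(1-\lambda')\sqrt{F(-2b)}\ge d$.

**Step 1: The state.** We expose the configuration model gradually, keeping the exposed edges a forest. Exposed edges carry their probabilities under $w^0+u$, and all other edges carry their null probabilities. Initially $u=0$ and every vertex is *fresh*, meaning that it belongs to no tree.

An unpaired half-edge at $v$ is *pending* if $u_v\ne0$. When nothing is pending, the current probability vector equals $P(w^0+u)$.

Put $\phi_v=\exp(\beta|u_v|)$ and $\pi_v=F(-\operatorname{sgn}(u_v)\eta_v)$. Give a pending half-edge at $v$ weight $\Omega\sqrt{\pi_v}\phi_v$, and give every other unpaired half-edge weight $1$. Each weight lies in $[\phi_v,\Omega\phi_v]$. The *mass* of a tree is the total weight of its unpaired half-edges. Since $d\ge3$, it is at least the number of vertices in the tree.

**Step 2: The procedure.** Run $k=\lfloor\zeta n\rfloor$ rounds, for a small constant $\zeta$. A round starts a new tree at a fresh vertex and sets its offset to $B$. While a pending half-edge remains, expose its partner. Let $v$ and $v'$ be their vertices, let $t=u_v$, and let $\mu$ be the mass of the current tree.

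1. If $v'$ is fresh, attach it. Set $u_{v'}$ to $\operatorname{sgn}(t)(|t|+A)$ or $\operatorname{sgn}(t)(|t|-B)_+$, with probabilities chosen so that $\mathbb EF(\eta_v+t-u_{v'})=F(\eta_v)$.
2. If $v'$ lies in another tree, of mass $\mu'$, then $u_{v'}=0$. If $\mu'\le\mu^2$, add $t$ to all offsets in that tree. Otherwise subtract $t$ from all offsets in the current tree. Merge the trees.
3. If $v'$ lies in the current tree, stop and declare failure.

Move 1 changes one coordinate and preserves its mean. Move 2 changes no coordinate, because it makes $u_v=u_{v'}$ and preserves differences within each tree. Every exposed edge has offset difference at most $B$ in absolute value. All probabilities therefore stay in $[a,1-a]$, where $a=F(-2b-B)$.

**Step 3: A potential function.** Let $\chi$ be the sum of $\sqrt{\pi_v}\phi_v^{10}$ over pending half-edges, and define
$$\Psi=\sum_{\text{trees}}(\text{mass})^7+K\chi.$$
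For the current step, write $\phi=\phi_v\le\mu$ and $G=\mu^6\phi+\phi^{10}$.

In move 1 with $t>0$, the first option has probability
$$\frac{F(\eta_v+\min\{t,B\})-F(\eta_v)}{F(\eta_v+\min\{t,B\})-F(\eta_v-A)}\le\frac{F(-\eta_v)}{F(A-\eta_v)}\le\frac{\pi_v}{F(A-2b)}.$$
The final bound also holds for $t<0$, by symmetry. A nonzero new offset has $\pi_{v'}=1-\pi_v$, and $(d-1)\pi_v\sqrt{1-\pi_v}=\lambda\sqrt{\pi_v}$. Thus, for $i\in\{1,10\}$, the expected sum of $\sqrt{\pi_{v'}}\phi_{v'}^i$ over new pending half-edges is at most $\lambda'\sqrt{\pi_v}\phi^i$. Writing $\Delta$ for the change in one step, we obtain
$$\mathbb E\Delta\mu\le-\phi,\qquad|\Delta\mu|\le C\phi,\qquad\mathbb E\Delta\chi\le-c\phi^{10}.$$
Taylor's formula and Young's inequality give
$$\mathbb E\Delta(\mu^7)\le-7\mu^6\phi+C\mu^5\phi^2\le-\mu^6\phi+C\phi^7.$$
For a large constant $K$, move 1 therefore has $\mathbb E\Delta\Psi\le-G$.

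In move 2, the mass of the shifted tree grows by a factor of at most $\Omega\phi$. If $\mu'\le\mu^2$, then
$$\Delta\Psi\le C(\mu^6\phi\mu'+\phi^7\mu'^7+\phi^{10}\mu')\le C\mu'^6G,$$
because $\phi^7\mu'\le\phi^7\mu^2=(\mu^6\phi)^{1/3}(\phi^{10})^{2/3}\le G$. If $\mu'>\mu^2$, then $\phi\mu\le\mu'$, and the new value of $\chi$ is at most $(\phi\mu)^{10}\le\phi^{10}\mu'^5$. Again,
$$\Delta\Psi\le C(\mu'^6\phi\mu+\phi^{10}\mu'^5)\le C\mu'^6G.$$

**Step 4: The failure probability.** Also stop and declare failure if $\Psi>\rho n$, for a small constant $\rho$. Before that time, at most $\rho n$ vertices are not fresh, and at most $m/2$ edges are exposed. A step hits a given tree of mass $\mu'$ with probability at most $2\mu'/m$.

Thus move 1 has probability at least $1/2$, while move 2 contributes at most $CG\Psi/n$ to the drift. Freezing $\Psi$ at failure, we get $\mathbb E\Delta\Psi\le-G/4$ for small $\rho$.

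Starting a round adds at most $C$ to $\Psi$, and there are at most $n$ steps. Optional stopping gives $\mathbb E\Psi\le Ck$ at every stopping time, and $\mathbb E\sum_{\text{steps}}G\le Ck$. Move 3 has conditional probability at most $2\mu/m\le2G/m$. Both kinds of failure therefore have probability at most $C\zeta$.

**Step 5: Separation.** The expected number of rounds whose first step is move 2 is at most $Ck^2/n$. With probability at least $1-C\zeta$, the procedure therefore succeeds and at least $k/2$ rounds begin with move 1. Each such step creates an offset difference of $-A$ or $B$, and so moves one coordinate a constant distance from $F(2b)$.

At least $m/2$ coordinates still equal $F(2b)$. The final GT vector thus has squared distance at least $ck$ from every constant vector, and hence from $\mathcal P_0$. Take $\zeta$ small and apply Lemma 9 with $\epsilon^2=c\zeta$. □

## E Proof of Proposition 4

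Start from $\theta=b$, and let $\pi_v$ be the null probability that $v$ loses a comparison. Put $g=\max\{1-\lambda,n^{-1/3}\}$ and $t_0=\lceil\zeta gn\rceil$, for a small constant $\zeta$.

**Step 1: The procedure.** We run a depth-first search along open arcs. A round starts with a vertex that has no exposed edge. Each step pairs a half-edge of the vertex at the top of the stack and replaces that edge's coordinate by a Bernoulli draw with the same mean. If the other endpoint wins and is undiscovered, push it onto the stack. Pop a vertex once all its half-edges are paired. When the stack empties, start a new round unless at least $t_0$ steps have been made.

At the end, the exposed edges are exactly those meeting the discovered set $S$, and $S$ has won every edge to its complement. Suppose no open cycle was exposed. Choose $u=0$ outside $S$, and choose $u>0$ on $S$ strictly increasing along open arcs. The final vector is then $\lim_{t\to\infty}P(w^0+tu)$.

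At least $t_0$ of its coordinates are $0$ or $1$. Thus it lies in the closure of $\mathcal P_1(\epsilon,0)$ for $\epsilon^2=F(-2b_0)^2t_0/(2m)$. By Lemma 9, it remains to show that an open cycle is unlikely.

**Step 2: The number of rounds.** Let $V_t$ be the sum of $\sqrt{\pi_v}$ over unpaired half-edges of discovered vertices after $t$ steps. Its increments are bounded. A step starts a round exactly when $V_t=0$, and then the increment is at least $c$.

For any other step, the conditional mean increment is at most
$$-\sqrt{\pi_v}+(d-1)\pi_v\sqrt{1-\pi_v}=-(1-\lambda)\sqrt{\pi_v}\le0.$$
Equality in the first bound holds when the partner vertex has no exposed edge. For $t<t_0$, this has probability at least $1-Ct_0/n$, so the mean increment is at least $-g-Ct_0/n$.

The upper bound on the drift gives $\mathbb EV_{t_0}^2\le Ct_0$. The lower bound then shows that the number $k$ of rounds satisfies
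$$\mathbb Ek\le C\big(\sqrt{t_0}+gt_0+t_0^2/n\big)\le C\sqrt\zeta\,g^2n,\tag{12}$$
where we used $g^3n\ge1$.

**Step 3: One round.** Given the past, the search tree is dominated by a two-type branching process. Its root has $d$ trials, and each other vertex $v$ has $\operatorname{Binomial}(d-1,\pi_v)$ children. The expected number of steps at depth $j$ is at most $C\lambda^j$.

Away from the root, the two-generation offspring count has mean $\lambda^2\le1$ and is at least two with probability at least $c$. The survival probabilities therefore satisfy $s_{i+1}\le s_i-cs_i^2$. Hence the depth exceeds $L$ with probability at most $C/L$.

Call a step *dangerous* if the partner vertex is on the stack or is joined to a stack vertex by a previously exposed edge. An open cycle forces an open arc from some vertex to one of its ancestors. That edge was exposed either from the descendant, or from the ancestor before the descendant was discovered. In the first case its exposure is dangerous, and in the second case the descendant's discovery is dangerous. While at most $m/2$ edges are exposed, a step at depth $j$ is dangerous with probability at most $C(j+1)/n$.

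Declare failure if a round exceeds depth $L$, reaches $m/4$ steps, or makes a dangerous step. For small $\zeta$, we have $t_0\le m/4$, so the preceding bound applies until failure. Using Markov's inequality for the number of steps, a round fails with conditional probability at most
$$\frac CL+\frac Cn\sum_{j\le L}(j+1)\lambda^j.$$
Take $L=\infty$ if $g=1-\lambda$, and $L=n^{1/3}$ otherwise. In both cases this is at most $C/(g^2n)$. By (12), the total failure probability is at most $C\sqrt\zeta$. Taking $\zeta$ small completes the proof. □

## F Proof of Theorem 5

For $d=3$, we have $\lambda^2=1-(2F(2b)-1)^2$, so $1-\lambda$ has order $b^2$. Proposition 4 gives the lower bound.

For the upper bound, let $L=\zeta/(b^2+n^{-1/3})$, with $\zeta$ small enough that $\lambda^L\ge1/2$. Our assumption on $b$ gives $L/\log n\to\infty$. Let $\mathcal I$ be the set of even integers in $[\exp(-50)L,L]$, so that $\sum_{\ell\in\mathcal I}2/\ell\to50$. Put $\Gamma=\bigcup_{\ell\in\mathcal I}\Gamma_\ell$, and let $N$ count the open cycles in $\Gamma$. Accept $H_0$ if and only if $N\ge1$.

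**Step 1: The graph.** Define
$$\nu=\sum_{\gamma\in\Gamma}2^{-|\gamma|},\qquad S=\sum2^{-|\gamma|-|\gamma'|}\operatorname{ov}_2(\gamma',\gamma),$$
where the second sum is over pairs in $\Gamma$ with different edge sets. Lemma 8 gives
$$\mathbb E\nu\to50,\qquad\mathbb ES\le CL^3/n\le C\zeta^3,\qquad\operatorname{var}\nu\le C\zeta^3+o(1).$$
For small $\zeta$, with probability at least $1-\delta/2$, we have $\nu\ge40$, $S\le1$ and (G1). Fix such a graph.

**Step 2: Type II error.** Use the quantities of Appendix B with reference scores zero. Here $h(\eta_e)=h(0)$ on every arc, so any GT model satisfies
$$\mathbb P(\gamma\text{ is open})=2^{-|\gamma|}\exp(-J_\gamma),\qquad J_\gamma\ge c\sum_{e\in\gamma}(p_e-1/2)^2.\tag{13}$$
Since $Q(0)\in\mathcal P_0$, an alternative has $\sum_{e\in\mathcal E}(p_e-1/2)^2\ge m\epsilon^2$. Lemma 7 gives
$$\mathbb P(N\ge1)\le\mathbb EN\le60\exp(-cL\epsilon^2).$$
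This is at most $0.1$ when $\epsilon^2\ge C/L$.

**Step 3: Type I error.** Under any scores in $[-b,b]$, Lemma 6 gives $\mathbb EN\ge\lambda^L\nu\ge20$. Edge-disjoint cycles are independent, and a cycle and its reverse cannot both be open. For any other pair of distinct cycles, (13) and Lemma 6 give
$$\mathbb P(\gamma,\gamma'\text{ are open})\le2^{-|\gamma|-|\gamma'|}\kappa^s\sigma^{-j}\le2\cdot2^{-|\gamma|-|\gamma'|}\operatorname{ov}_2(\gamma',\gamma).$$
Hence $\operatorname{var}N\le\mathbb EN+2S$, and Chebyshev's inequality gives $\mathbb P(N=0)<0.1$.

Neither error bound depends on the contexts or their dimension. Therefore $\epsilon_c(0)^2\le C(b^2+n^{-1/3})$. □
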